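# A Short Proof That Adaptive Sampling Selects a Nearly Best Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm AdaSelect of Domingo, Gavaldà, and Watanabe draws random examples until it can name a rule whose utility is within a factor $1-\epsilon$ of the best. We give a short proof from first principles of its reliability and its sample size bound, with the original constants and for every Lipschitz utility. The proof follows a single quantity whose expectation does not increase when an example is drawn, and applies Markov's inequality once. It needs no tail bound, no division of the error probability among the steps, and no classification of the ways to fail. It also avoids two gaps in the published argument, and shows that the term $\ln(nt(t+1)/\delta)$ in the stopping condition can be lowered to $\ln(n(t+1)/\delta)$.

**Keywords:** adaptive sampling, rule selection, stopping rules, potential functions

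## 1. Introduction

When a database is too large to scan, a good rule can often be chosen from a random sample. How large the sample must be depends on how good the best rule is, and this is seldom known beforehand. Domingo, Gavaldà, and Watanabe (2002) met this difficulty with AdaSelect, an algorithm that lets the data decide when to stop. Their main theorem (Theorem 3 there) says that its output is nearly best with probability at least $1-\delta$. Their Theorem 4 bounds the number of examples it uses.

The original proof has several stages. It transfers Hoeffding's inequality from averages to utilities, singles out the bad rules, and distinguishes two kinds of failure. For each kind it passes to a modified algorithm with a fixed sample size, and it then adds up error probabilities over rules and steps. In this paper we replace these stages by one identity and one use of convexity, and obtain both theorems together. Of Hoeffding's inequality we need only the underlying estimate for a single random variable, whose short proof we include.

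The ingredients have a history. Gavaldà and Watanabe (2001) simplified the analysis of sequential sampling for a basic estimation task, and Scheffer and Wrobel (2002) treated the selection of several rules. The now standard method builds a confidence interval for each step, takes a union bound over the steps, and then reasons deterministically. See Even-Dar et al. (2006) for selection and Mnih et al. (2008) for estimation with relative error. The deterministic ending of our proof is of this familiar kind.

Controlling a random stopping time by a nonnegative supermartingale goes back to Ville (1939). Robbins (1970) obtained suitable processes by integrating likelihood ratios, and this method gives deviation bounds of the type we use, as well as asymptotically sharper ones (Howard et al., 2021; Wang and Ramdas, 2023). Closest to our argument are the potentials of the form $\exp(\text{const}\cdot s^2/t)$ in online learning (Chaudhuri et al., 2009; McMahan and Orabona, 2014; Luo and Schapire, 2014; Orabona and Pál, 2016). Luo and Schapire also derive high probability bounds directly from potentials. Thus neither the shape of our potential nor the idea of using one is new. Our contribution is to notice that the exponent grows by a convex combination, equation (3) below, which makes the analysis of AdaSelect immediate with its exact constants.

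Section 2 explains informally why a potential helps. Section 3 states the problem, gives the complete proof, and derives an improvement. Section 4 concludes.

## 2. Why a potential

Consider a Boolean rule that is correct with probability $p$, and let its utility be $|p-1/2|$, the advantage of the better of the rule and its negation. This utility can be overestimated when the observed frequency is too high, and also when it is too low. Hence both tails matter.

The threshold of AdaSelect for $n$ rules is chosen so that Hoeffding's inequality bounds *one* tail of one rule at step $t$ by $\delta/(nt(t+1))$. The sum over both tails, all rules, and all steps is $2\delta$. If the utility is a monotone function of the average, one tail per rule is enough. In general, the standard method needs a further argument to recover the factor 2.

Domingo et al. (2002, Lemma 2) assert the one-tail bound for all Lipschitz utilities, but the example above refutes this. With $p=1/2$ and one observation, the utility is overestimated by $1/2$ with certainty, whereas the lemma bounds this probability by $e^{-1/2}$. There is also a smaller gap. Their two kinds of failure omit the runs that stop exactly at the deadline $t_0$ defined below, with the best rule above the threshold and a bad rule higher still.

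The theorem is nevertheless true as stated. The idea is to follow $\exp(2tm_t^2)$, where $m_t$ is the error of the observed frequency after $t$ examples. The square accounts for both tails. We will see that the $t$th example multiplies this quantity by at most $(t+1)/t$ on average. After division by $t+1$, therefore, its expectation is at most 1 at the step where we stop, and that is the only step at which the estimates need to be accurate.

## 3. The algorithm and its analysis

### 3.1. The rule selection problem

Let $X$ be a finite set of examples carrying any probability distribution, for instance the uniform one. Let $H$ be a set of $n$ rules. Each rule $h$ has a score $y_{h,x}\in[0,d]$ on each example $x$, where $d>0$, and we write $\mu_h$ for its expected score. Let $F:\mathbb R\to\mathbb R$ be $c$-Lipschitz, that is, $|F(z)-F(z')|\le c|z-z'|$ for all $z,z'$.

Let $x_1,x_2,\dots$ be independent random examples, and let $S_t$ consist of the first $t$ of them, counted with repetitions. The true and observed utilities of $h$ are

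$$U(h)=F(\mu_h),\qquad U(h,S_t)=F\Big(\frac1t\sum_{i=1}^t y_{h,x_i}\Big).$$

Let $h_\star$ maximize $U$. As in the original problem, we assume $U(h_\star)>0$. Given $\epsilon,\delta\in(0,1)$, the goal is to find, with probability at least $1-\delta$, a rule $h$ with $U(h)\ge(1-\epsilon)U(h_\star)$.

### 3.2. Reliability and sample size

Put

$$\alpha_t=cd\sqrt{\frac{\ln(nt(t+1)/\delta)}{2t}}.$$

**Algorithm AdaSelect.** Draw examples one at a time. Halt at the first step $t\ge1$ at which

$$\max_{h\in H}U(h,S_t)\ \ge\ \alpha_t\,(2/\epsilon-1),\tag{1}$$

and output any rule attaining the maximum.

We begin with two estimates for a single random variable. The first is Hoeffding's lemma (Hoeffding, 1963), with its usual proof. The second is a simple instance of a moment bound familiar in PAC-Bayesian analysis (see Maurer, 2004).

**Lemma 1.** *Let $Z$ have mean 0 and take values in an interval $[u,u+1]$. Then*

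$$\mathrm E\big[e^{4aZ-2a^2}\big]\le1\quad\text{for every real }a,\qquad\text{and}\qquad \mathrm E\big[e^{2Z^2}\big]\le2.\tag{2}$$

**Proof:** Both integrands are convex in $Z$, so they lie below their chords on $[u,u+1]$. We may therefore assume that $Z$ takes only the values $u$ and $u+1$, still with mean 0.

The function $\psi(\lambda)=\ln\mathrm E[e^{\lambda Z}]$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''(\lambda)=q(1-q)\le1/4$, where $q=\Pr\{Z=u\}\,e^{\lambda u}/\mathrm E[e^{\lambda Z}]$. Hence $\psi(4a)\le2a^2$, which is the first inequality. Keeping only the outcome $Z=a$ in that inequality gives $\Pr\{Z=a\}\,e^{2a^2}\le1$. Adding this for $a=u$ and $a=u+1$ gives the second. □

The next statement contains Theorems 3 and 4 of Domingo et al. (2002).

**Theorem 2.** *Let $t_0$ be the least positive integer with $\alpha_{t_0}\le\epsilon U(h_\star)/2$. With probability at least $1-\delta$, AdaSelect halts within $t_0$ steps and outputs a rule $h$ with $U(h)\ge(1-\epsilon)U(h_\star)$.*

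**Proof:** Let $m_t(h)=\frac1{td}\sum_{i=1}^t(y_{h,x_i}-\mu_h)$, with $m_0(h)=0$, and define

$$\Phi_t=\frac1{n(t+1)}\sum_{h\in H}\exp\big(2t\,m_t(h)^2\big).$$

Fix a rule $h$ and the first $t-1$ examples. Write $m=m_{t-1}(h)$ and $Z=(y_{h,x_t}-\mu_h)/d$, so that Lemma 1 applies to $Z$. Squaring $t\,m_t(h)=(t-1)m+Z$ gives

$$2t\,m_t(h)^2-2(t-1)m^2=\frac{t-1}{t}\,(4mZ-2m^2)+\frac1t\,(2Z^2).\tag{3}$$

By convexity of $\exp$ and (2), the exponential of (3) has expectation at most $\frac{t-1}t+\frac2t=\frac{t+1}t$. Consequently $\mathrm E[\Phi_t\mid x_1,\dots,x_{t-1}]\le\Phi_{t-1}$.

Let $T$ be the smaller of $t_0$ and the halting step. The first $t-1$ examples determine whether $T\ge t$, so

$$\mathrm E[\Phi_T]=\Phi_0+\sum_{t=1}^{t_0}\mathrm E\big[\mathbf 1_{\{T\ge t\}}(\Phi_t-\Phi_{t-1})\big]\le\Phi_0=1.$$

By Markov's inequality, $\Phi_T\le1/\delta$ with probability at least $1-\delta$. Assume that this occurs. Then every rule $h$ has $\exp(2T\,m_T(h)^2)\le n(T+1)/\delta$, and so

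$$|U(h,S_T)-U(h)|\le cd\,|m_T(h)|\le cd\sqrt{\frac{\ln(n(T+1)/\delta)}{2T}}\le\alpha_T.\tag{4}$$

Let $M=\max_hU(h,S_T)$. By (4) we have $M+\alpha_T\ge U(h_\star)$. The stopping condition (1) at step $T$ reads $2\alpha_T\le\epsilon(M+\alpha_T)$. It holds by definition if $T<t_0$, and it follows from $2\alpha_{t_0}\le\epsilon U(h_\star)$ if $T=t_0$. So the algorithm halts at step $T$, and its output $h$ satisfies

$$U(h)\ \ge\ M-\alpha_T\ \ge\ (1-\epsilon)(M+\alpha_T)\ \ge\ (1-\epsilon)U(h_\star).\qquad\square$$

### 3.3. An improvement

The proof used the formula for $\alpha_t$ only in the last inequality of (4) and to ensure that $t_0$ is finite. It therefore applies unchanged to a smaller threshold.

**Corollary 3.** *Theorem 2 remains true if $\alpha_t$ is replaced, both in the algorithm and in the definition of $t_0$, by*

$$cd\sqrt{\frac{\ln(n(t+1)/\delta)}{2t}}.$$

On every sequence of examples, the new algorithm halts no later than the old one. To compare their guarantees, put $K=2\big(cd/(\epsilon U(h_\star))\big)^2$. The old bound is the least positive integer $t$ with $t\ge K\ln(nt(t+1)/\delta)$, and the new one is the least with $t\ge K\ln(n(t+1)/\delta)$. For fixed $n$ and $\delta$ and $K\to\infty$, these are asymptotic to $2K\ln K$ and $K\ln K$, respectively.

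## 4. Concluding remarks

Both guarantees of AdaSelect follow from the single event $\Phi_T\le1/\delta$. The argument is the same for all Lipschitz utilities, monotone or not, and for all $n$, $\epsilon$, and $\delta$. It also explains the factor $t(t+1)$ in the original threshold. That factor made a series of error probabilities converge, and without the series, $t+1$ is enough. We have not treated the two variants that Domingo et al. discuss after their main theorems, one testing at geometrically spaced steps and one using a normal approximation.
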